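# A Sharp Global Convergence Condition for the Alternating Direction Method over Arbitrary Closed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method (ADM) is often used to find a point of a nonconvex set $K$ that satisfies linear equations, although neither block of this problem is smooth. We give a sharp angle condition for its success. Suppose that the squared sines of the angles between the affine constraint and the secants of $K$ are at most $b<1$, and at least $a$ for secants through a solution. Then ADM converges for every such closed set, from every starting point, if and only if $(4-3b)a>2-b$.

For $m$ Gaussian equations in $\mathbb R^n$ and sets whose secants have Gaussian width $o(\sqrt n)$, the worst-case threshold for $m/n$ is therefore exactly $2/3$. Under the best fixed penalization of the constraint, it lies between $0.32$ and $1/3$. Linearized ADM with a long step needs only a constant multiple of the squared width. This last guarantee extends to growing penalties and, with a factor $\log^2$ of their number, to many blocks.

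## 1 Introduction

Many estimation problems in signal processing and learning take the form

$$\min_x\ \Psi(x)=\sum_{i=1}^L f_i(x_i),\quad\text{s.t. } Ax=\sum_{i=1}^L A_ix_i=c, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and the $f_i$ are proper and lower semicontinuous. In a basic case, $\Psi$ is the indicator $\iota_K$ of a closed set, such as the sparse vectors, the low-rank matrices, a codebook or the range of a generative model.

Wang et al. (2016) identify the loss of Fejér monotonicity as the obstacle to using ADM and linearized ADM (LADM) on nonconvex instances of (1). They observe that LADM can fail to converge on a Gaussian problem with $m=n/2$, and they propose a penalized method, LADMP. Their analysis assumes bounded iterates and concerns KKT points. It leaves open when the unmodified methods solve (1), and what is gained by penalizing or by linearizing.

Most later theory needs a block with a Lipschitz gradient (Li and Pong 2016; Wang, Yin, and Zeng 2019; Themelis and Patrinos 2020). Barber and Sidky (2021) prove convergence of averages under restricted strong convexity, but their functions have convex domains. Lin et al. (2026) reach KKT points with two nonsmooth blocks under prox-regularity and subtransversality.

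For two sets, ADM is the Douglas–Rachford method. Its global behavior is known for special geometries (Benoist 2015; Aragón Artacho, Borwein, and Tam 2016), and it can cycle (Bauschke, Dao, and Lindstrom 2019). Hesse, Luke, and Neumann (2014) prove local convergence for sparse vectors and ask for global conditions. Related recovery methods have been studied for sparse vectors (Song and Xia 2016) and for smooth generators (Latorre, Eftekhari, and Cevher 2019). Guarantees for general nonconvex models are known for projected gradient descent, which has no multiplier (Blumensath 2011; Oymak, Recht, and Soltanolkotabi 2018).

In this paper we find an identity that replaces Fejér monotonicity. Under a step condition and a one-point growth condition, it gives convergence of unmodified ADM and LADM to the global minimizer. No smoothness, prox-regularity, Kurdyka–Łojasiewicz property or boundedness of iterates is assumed. For closed sets, we show that the resulting condition is the best possible in terms of two angle bounds. We then compare the three methods for Gaussian $A$, in the worst case over sets of small secant width $w(K)$ and over starting points.

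| Method | Converges globally when | Can fail when |
|---|---|---|
| ADM | $2/3<\lim m/n<1$ | $0<\lim m/n<2/3$ |
| ADM, best fixed penalization | $1/3<\lim m/n<1$ | $0<\lim m/n\le0.32$ |
| LADM, step $3/4$ | $m\gtrsim w(K)^2$ | |

Comparing subproblems at different times is an idea from absolute stability theory (Zames and Falb 1968; Lessard, Recht, and Packard 2016). Theorem 6 uses the circle criterion from the same theory. Cycles on roots of unity were used by Goujaud, Taylor, and Dieuleveut (2023) for the heavy-ball method.

## 2 Preliminaries

### 2.1 ADM, LADM and LADMP

Fix $\beta,\eta>0$ and $\mu\in(0,\infty]$. Put $\sigma=\beta/\eta$, $\nu=\beta/\mu$ and $\lambda=1/(1+\nu)$. We study

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ \Psi(x)+\tfrac\eta2\big\|x-x^k+\sigma A^\top\big(Ax^k-c+(1-\nu)p^k/\beta\big)\big\|^2,\\
p^{k+1}&=\lambda\big(p^k+\beta(Ax^{k+1}-c)\big).
\end{aligned}\tag{2}$$

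For $\nu=0$ this is **LADM**, with step $\sigma$. For $\nu>0$ it is LADM applied to $\min\Psi(x)+\frac\mu2\|y\|^2$ subject to $Ax+y=c$, after eliminating $y=-p/\mu$. We call it **LADMP**. Up to a rescaling of $\beta$, it is the one-block inner iteration of Wang et al. (2016) without the proximal term on their auxiliary variable.

When $A$ has full row rank, **ADM** means (2) with $\sigma=1$, $\nu=0$ and $(A,c)$ replaced by $(AA^\top)^{-1/2}(A,c)$. Allowing $\nu>0$ gives **penalized ADM**.

These are the classical iterations for $\min\Psi(x)+\frac\mu2\operatorname{dist}^2(y,\{Ay=c\})$ subject to $x=y$. Indeed, let $P$ project onto the row space of $A$, and let $Ax^*=c$. The scaled multiplier obeys $u^{k}=\lambda P(u^{k-1}+x^{k}-x^*)$. For $k\ge2$, the next $x$-subproblem is therefore centered at

$$y^k-u^k=x^k+u^{k-1}-2u^k=x^k-P(x^k-x^*)-(1-\nu)u^k.$$

### 2.2 Notations and Assumptions

1. A *run* is any sequence satisfying (2), with any start and any choice among minimizers. We write $K=\operatorname{dom}\Psi$. After discarding one step we may assume $x^0\in K$.

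2. Fix $x^*\in K$ with $Ax^*=c$, and a vector $p^*$. When $\nu>0$ we consider only $\Psi=\iota_K$ and $p^*=0$. Define
$$B=\sqrt\sigma A,\quad M=I-B^\top B,\quad e^k=x^k-x^*,\quad q^k=\sqrt\sigma\,(p^k-p^*)/\beta,$$
$$F(e)=\big(\Psi(x^*+e)-\Psi(x^*)+\langle p^*,Ae\rangle\big)/\eta.$$
We write $\langle u,v\rangle_M=\langle u,Mv\rangle$ and $\|u\|_M^2=\langle u,u\rangle_M$, even if $M$ is indefinite. Iteration (2) becomes
$$\begin{gathered}
z^{k}=Me^{k-1}-(1-\nu)B^\top q^{k-1},\qquad q^{k}=\lambda(q^{k-1}+Be^{k}),\\
e^k\ \text{ maximizes }\ J_k(e):=2\langle z^k,e\rangle-\|e\|^2-2F(e).
\end{gathered}\tag{3}$$
In particular $J_k(e^k)\ge J_k(0)=0$.

3. We call $B$ an *$(s,\varepsilon)$-isometry on $K$* if $\big|\|Bd\|^2-s\|d\|^2\big|\le\varepsilon\|d\|^2$ for all $d\in K-K$. Applying this to $u$, $v$ and $u-v$ gives
$$|\langle Bu,Bv\rangle-s\langle u,v\rangle|\le\tfrac32\varepsilon(\|u\|^2+\|v\|^2),\qquad u,v\in K-x^*. \tag{4}$$

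The letters $C,C'$ denote absolute constants.

## 3 Alternating Direction Methods for Nonconvex and Nonsmooth Problems

### 3.1 Convergence Analysis of ADM and LADM

A descent argument tests the new iterate against the old one. We do the reverse: we use that the old iterate is at least as good as the new one in the *old* subproblem.

**Lemma 1** *Let $\nu=0$, $b\in[0,1]$ and $b'=1-b$. Define*

$$\begin{aligned}
g(e)&=2F(e)+(4-3b)\|Be\|^2-(2-b)\|e\|^2,\\
W_k&=b\big(\|q^k\|^2+2F(e^k)\big)+b'\big(\|q^{k-1}\|^2+\|e^{k-1}\|_M^2+\|Be^k\|^2-\|e^k\|_M^2\big).
\end{aligned}$$

*Then for $k\ge1$, with $\Delta=e^{k+1}-e^k$,*

$$\begin{aligned}
W_k-W_{k+1}={}&g(e^k)+J_{k+1}(e^{k+1})+b'\big[J_k(e^k)-J_k(e^{k+1})\big]\\
&+b'\|e^{k+1}-e^k+e^{k-1}\|_M^2+\big[b\|\Delta\|^2-\|B\Delta\|^2\big].
\end{aligned}\tag{5}$$

**Proof** Put $U_k=\|q^{k-1}\|^2-\|q^k\|^2-\|e^k\|_M^2-2F(e^k)$. Since $q^k=q^{k-1}+Be^k$, we have

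$$\begin{aligned}
J_k(e^k)&=2\langle e^{k-1},e^k\rangle_M+U_k,\\
J_k(e^{k+1})&=2\langle e^{k-1},e^{k+1}\rangle_M+2\langle Be^k,Be^{k+1}\rangle+U_{k+1}.
\end{aligned}\tag{6}$$

The last bracket of (5) equals $b\|\Delta\|_M^2-b'\|B\Delta\|^2$. Substitute (6) and expand the squares. All inner products between different iterates cancel, and the right side of (5) becomes

$$g(e^k)+bU_{k+1}+b'U_k+\|e^{k+1}\|_M^2+\|e^k\|_M^2+b'\big(\|e^{k-1}\|_M^2-\|Be^k\|^2-\|Be^{k+1}\|^2\big).$$

As $g(e)=2F(e)+2b'\|Be\|^2-(1+b')\|e\|_M^2$, this equals $W_k-W_{k+1}$. ∎

**Theorem 2** *Let $\nu=0$, $b\in[\frac12,1]$ and $\gamma>0$. Assume the following.*

*(A1) $\|Bd\|^2\le b\|d\|^2$ on $K-K$, and $\|Bd\|\le\|d\|$ on $(K-K)+(K-K)$.*

*(A2) For every $x$,*
$$\Psi(x)+\langle p^*,Ax-c\rangle+(4-3b)\tfrac\beta2\|Ax-c\|^2\ge\Psi(x^*)+(2-b+\gamma)\tfrac\eta2\|x-x^*\|^2.$$

*Then $x^*$ is the unique global minimizer of (1). Every run has bounded multipliers, $x^k\to x^*$ and $\Psi(x^k)\to\Psi(x^*)$. If $x^0\in K$, then $\sum_{k\ge1}\|x^k-x^*\|^2\le W_1/\gamma$.*

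**Proof** The first claim follows from (A2) at feasible points. Condition (A2) says that $g(e)\ge\gamma\|e\|^2$. The second and third terms on the right of (5) are nonnegative by (3), and the last two are nonnegative by (A1). Hence

$$W_{k+1}\le W_k-g(e^k).$$

It remains to bound $W_k$ from below. For $e\in K-x^*$, (A1) gives $\|e\|_M^2\ge0$ and $b'\|Be\|^2\le b\|e\|_M^2$. Since $1-2b\le0$,

$$\begin{aligned}
2bF(e)+b'(\|Be\|^2-\|e\|_M^2)&=bg(e)+(1-2b)b'\|Be\|^2+(b+bb'-b')\|e\|_M^2\\
&\ge bg(e)+b'(3b-1)\|e\|_M^2\ \ge\ 0.
\end{aligned}$$

Thus $W_k\ge b\|q^k\|^2$. The multipliers are therefore bounded, and $\sum_{k\ge1}g(e^k)\le W_1$. This gives the stated bound, and then $e^k\to0$ and $F(e^k)\to0$. ∎

**Remark 3** The second half of (A1) is automatic if $\eta\ge\beta\|A\|^2$, and in particular for ADM. Now let $\Psi=\iota_K$ and $0<a\le b<1$, and suppose that

$$\|Be\|^2\ge a\|e\|^2\ \text{ on }K-x^*,\qquad\|Bd\|^2\le b\|d\|^2\ \text{ on }K-K. \tag{7}$$

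Then (A2) holds with $p^*=0$ and $\gamma=(4-3b)a-(2-b)$, provided that this number is positive. In that case $b>2/3$, because $\gamma\le(3b-2)(1-b)$. For ADM, $\|Bd\|/\|d\|$ is the sine of the angle between $d$ and $\ker A$.

### 3.2 Sharpness of the Condition

**Rotating runs.** Take $x^*=0$, regard $H=\mathbb C^r$ as a real space, and let $B=\operatorname{diag}(\sqrt{s_j})$ with $s_j\in(0,1]$. Choose amplitudes $\rho_j$ and roots of unity $\zeta_j=\exp(\mathrm i\omega_j)\ne\lambda$. Set

$$e_j^k=\rho_j\zeta_j^k,\qquad y_j^k=\frac{\lambda\zeta_j}{\zeta_j-\lambda}e_j^k,\qquad q^k=By^k,\qquad K=\{0\}\cup\{e^k:k\in\mathbb Z\}.$$

Then $y^k=\lambda(y^{k-1}+e^k)$, so the multiplier recursion holds. Since $(1-\nu)\lambda=2\lambda-1$, we get $z_j^k=h_{s_j}(\zeta_j)e_j^k$, where

$$h_s(\zeta)=\frac{1-s}{\zeta}-\frac{s(2\lambda-1)}{\zeta-\lambda}.$$

All the $e^k$ have the same norm. Hence we have a run for $\Psi=\iota_K$ exactly when $\Gamma(0)\ge0$ and $\Gamma(0)\ge\Gamma(l)$ for all $l$, where

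$$\Gamma(l)=\langle z^k,e^{k+l}\rangle-\tfrac12\|e^k\|^2=\sum_j\rho_j^2\Big(\operatorname{Re}\big[h_{s_j}(\zeta_j)\zeta_j^{-l}\big]-\tfrac12\Big).$$

Such a run never visits the solution. We call it a *strict cycle* if every projection in it is unique. Period one is allowed.

**Stability.** Embed $H$ in $\mathbb R^n$. Let $\tilde B$ be any matrix for which the compression of $\tilde B^\top\tilde B$ to $H$ is sufficiently close to $B^\top B$. With $q^k=\tilde By^k$, the multiplier recursion still holds. The component of $z^k$ in $H$ changes only slightly, and the orthogonal component does not affect projection onto $K$. So a strict cycle persists for $\tilde B$.

Perturbing $q^0$ by $v$ perturbs $q^k$ by $\lambda^kv$, and perturbing $x^0$ affects only $z^1$. An open set of starting points therefore produces the same $x^1,x^2,\dots$.

We need one formula. Let $s<1$, $|\zeta|=1$ and $\zeta\ne\lambda$, and put

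$$t=\frac{s}{1-s},\qquad D=|\zeta-\lambda|^2,\qquad D_+=t(2\lambda-1)(1+\lambda).$$

Substituting $\operatorname{Re}\frac1{\zeta-\lambda}=(\operatorname{Re}\zeta-\lambda)/D$ and $2\lambda\operatorname{Re}\zeta=1+\lambda^2-D$ yields

$$\frac{2\lambda}{1-s}\Big(\operatorname{Re}h_s(\zeta)-\frac12\Big)=\lambda^2(1-2t)-\frac{(D_+-D)(1-\lambda-D)}{D}. \tag{8}$$

**Lemma 4** *Suppose that either $\nu=0$ and $0<s\le1/3$, or $\nu\ge0$ and $0<s\le0.32$. Then $B=\sqrt s\,I$ has a strict cycle in $\mathbb C$.*

**Proof** If $\nu>2s$, take $\zeta=1$, since $h_s(1)=1-s/\nu>1/2$.

Otherwise $\nu\le0.64$, $\lambda>0.6$ and $t\le1/2$. We have

$$D_+-(1-\lambda)^2=\lambda^2\big[t(1-\nu)(2+\nu)-\nu^2\big]\in(0,\lambda].$$

Positivity is clear for $\nu=0$. For $0<\nu\le2s$ we have $t\ge\nu/(2-\nu)$, so the bracket is at least $\nu(2-3\nu)/(2-\nu)>0$.

Let $\zeta=\exp(2\pi\mathrm i/N)$ and $\chi=\operatorname{Re}\zeta$, so that $D=(1-\lambda)^2+2\lambda(1-\chi)$. Choose the least $N\ge2$ with $D<D_+$. Then $\chi>1/2$, so $N\ge7$. By minimality and the bound $1-\cos\frac{2\pi}{N-1}\le(\frac76)^2(1-\chi)$,

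$$0<D_+-D\le\tfrac{13}{36}\big(D-(1-\lambda)^2\big). \tag{9}$$

In particular $D\ge\frac{36}{49}D_+>t(2\lambda-1)$. With $\rho^2=1/(1-s)$, direct calculation gives

$$\begin{aligned}
\Gamma(0)-\Gamma(-1)&=(1-\chi)(D_+/D-1)>0,\\
\Gamma(0)-\Gamma(1)&=(1-\chi)\big[1+2\chi-t(2\lambda-1)(1+2\chi-\lambda)/D\big]>0.
\end{aligned}$$

A linear function that is larger at a vertex of a regular polygon than at both neighbors has its unique maximum there. So it remains to show that $\Gamma(0)>0$, that is, that (8) is positive.

If $\lambda=1$, then (8) equals $1-2t+D_+-D>0$. Otherwise $1-2t\ge1/17$, and we may assume $D<1-\lambda$. With $y=\sqrt{1-\lambda}\le2/3$,

$$\frac{(D-y^4)(y^2-D)}{D}\le y^2(1-y)^2=\frac{\lambda^2y^2}{(1+y)^2}\le\frac4{25}\lambda^2.$$

By (9), the value of (8) is at least $\lambda^2(\frac1{17}-\frac{13}{225})>0$. ∎

**Theorem 5** *Let $0<a\le b<1$. The following are equivalent.*

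1. *For all closed sets $K$, matrices $A$ of full row rank and solutions $x^*$ satisfying (7), every run of ADM converges to $x^*$.*
2. *$(4-3b)a>2-b$.*

*If $(4-3b)a<2-b$, there is a counterexample that is a strict cycle. If $a<2/3$, it can be taken in $H=\mathbb R^4$ with $B^\top B$ compressing to $aI$.*

**Proof** Remark 3 shows that 2 implies 1. For the converse, it suffices to construct a rotating run satisfying (7). Indeed, $\tilde B=[B,\ (I-B^2)^{1/2}]$ has orthonormal rows and the same compression to $H$, so the run is also a run of ADM.

Lemma 4 handles $a\le1/3$. Let $a>1/3$, and put $t_a=a/(1-a)>1/2$ and $t_b=b/(1-b)$. Since

$$(4-3b)a-(2-b)=(1-a)(1-b)(2t_a-t_b-2),$$

we are assuming $2t_a-2\le t_b$. Describe each coordinate by $u_j=(1-s_j)\rho_j^2$ and $v_j=s_j\rho_j^2$. For $\lambda=1$ and $l\ge0$,

$$\Gamma(l)=\sum_j\Big[u_j\big(\cos((l+1)\omega_j)-\tfrac12\big)+v_j\sum_{i=1}^l\cos(i\omega_j)\Big].$$

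Use the three coordinates

$$(\omega,u,v)=(\pi/3,\ 1,\ t_a-\theta),\qquad(\pi,\ 0,\ \theta),\qquad(\pi/6,\ \kappa,\ \kappa t_a),$$

where $0\le\theta<t_a$ and $\kappa\ge0$. Omit any coordinate of amplitude zero.

Then $\|Be^k\|^2=t_a\|e^k\|_M^2$. Since $|\zeta_1^l-1|\ge1$ for odd $l$, every secant $d$ satisfies $\|Bd\|^2\le(t_a+3\theta)\|d\|_M^2$. Thus (7) holds if $t_a+3\theta\le t_b$.

For $\kappa=0$ the orbit is a hexagon, and

$$\big(\Gamma(0),\dots,\Gamma(5)\big)=\Big(0,\ \tfrac{t_a-3\theta}2-1,\ -\tfrac32,\ -1-t_a,\ -\tfrac32(t_a-\theta),\ \tfrac12-t_a\Big).$$

If $2t_a-2=t_b$, then $t_a\ge2$, and $3\theta=t_a-2$ gives a periodic run.

If $2t_a-2<t_b$, take $\theta=0$ when $t_a<2$, and take $3\theta$ slightly above $t_a-2$ otherwise. Then (7) holds and $\Gamma(1),\dots,\Gamma(5)<0$. Now let $\kappa>0$ be small. The period becomes $12$, and $\Gamma(l)$ stays negative for $6\nmid l$. Moreover,

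$$\Gamma(0)=\kappa\tfrac{\sqrt3-1}2>0,\qquad\Gamma(6)=-\kappa\big(\tfrac{\sqrt3+1}2+t_a\big)<0.$$

This is a strict cycle. When $a<2/3$ we have $\theta=0$, and both remaining coordinates have $s_j=a$. ∎

### 3.3 The Effect of Penalization

When $a=b=s$, the condition of Theorem 5 reads $2/3<s<1$. Lemma 4 shows that no fixed penalization lowers the left endpoint to $0.32$. One choice lowers it to $1/3$.

**Theorem 6** *Let $\Psi=\iota_K$ and $\mu=\frac{3+\sqrt{33}}4\beta$. Suppose that $B$ is an $(s,\varepsilon)$-isometry on $K$, with $1/3<s\le1$ and $\varepsilon\le(3s-1)/100$. Then every run converges R-linearly to $(x^*,0)$, at a rate depending only on $s$.*

**Proof** Here $2\lambda^2+3\lambda=3$. For $s=1/3$ this says that $D_+=1-\lambda$, so (8) gives $\operatorname{Re}h_{1/3}\le1/2$ on the unit circle. Also $\operatorname{Re}h_1\le(2\lambda-1)/(1+\lambda)<1/4$. Since $h_s$ is affine in $s$,

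$$\operatorname{Re}h_s\le\tfrac12-\tfrac{3s-1}8.$$

Put $\kappa_1=2\lambda$ and $\kappa_j=(2\lambda-1)\lambda^{j-1}$ for $j\ge2$. Then $h_s(\zeta)=\zeta^{-1}-s\sum_j\kappa_j\zeta^{-j}$ and $\sum_j\kappa_j=1/\nu<7/3$. Eliminating $q^{k-1}$ from (3), we get for $k\ge2$

$$z^k=e^{k-1}-B^\top B\sum_{j=1}^{k-1}\kappa_je^{k-j}-(1-\nu)\lambda^{k-1}B^\top q^0.$$

Let $X^2=\sum_{k=1}^T\|e^k\|^2$, and sum the inequalities $\frac12\|e^k\|^2\le\langle z^k,e^k\rangle$ over $1\le k\le T$.

The terms containing $e^0$ or $q^0$ contribute at most $C(\|e^0\|+\|q^0\|)X$. In the other terms, replacing $B^\top B$ by $sI$ costs at most $7\varepsilon X^2$, by (4). What remains is the quadratic form of a convolution with symbol $h_s$, evaluated at $(e^1,\dots,e^T)$ extended by zero. Parseval's identity gives

$$\tfrac12X^2\le\big(\tfrac12-\tfrac{3s-1}8+7\varepsilon\big)X^2+C(\|e^0\|+\|q^0\|)X.$$

So $X$ is at most a multiple of $\|e^0\|+\|q^0\|$, uniformly in $T$. Since $\lambda<1$, the same holds for the $\ell_2$ norm of $(q^k)$.

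The argument can be started at any index. Hence the tails $S_k=\sum_{j\ge k}(\|e^j\|^2+\|q^j\|^2)$ satisfy $S_k\le C_s(S_k-S_{k+1})$, and they decay geometrically. ∎

### 3.4 Extension to Multi-block Problems

Let $f_i=\iota_{K_i}$ and $K=K_1\times\dots\times K_L$. In this subsection we allow noise, so that $c=Ax^*+v$, and we let $\nu_k=\beta/\mu_k$ vary. The Gauss–Seidel form of (2) is

$$\begin{aligned}
x_i^{k+1}&\in\operatorname{Proj}_{K_i}\Big(x_i^k-\sigma A_i^\top\Big[\sum_{j<i}A_jx_j^{k+1}+\sum_{j\ge i}A_jx_j^k-c+(1-\nu_k)p^k/\beta\Big]\Big),\\
p^{k+1}&=\big(p^k+\beta(Ax^{k+1}-c)\big)/(1+\nu_{k+1}).
\end{aligned}\tag{10}$$

The next result puts no restriction on $\|B\|$.

**Theorem 7** *There are absolute constants $\bar\varepsilon,\bar\nu>0$ with the following property. Let $B$ be a $(\frac34,\varepsilon)$-isometry on $K$ with $\varepsilon(1+\log_2L)\le\bar\varepsilon$. Let $0\le\nu_k\le\bar\nu$, with $\nu_k>0$ if $v\ne0$. Then every run of (10) satisfies*

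$$\sum_{k=1}^T\|x^k-x^*\|^2\le C_0+32\sigma\sum_{k=1}^T\|v\|^2/\nu_k,$$

*where $C_0$ is independent of $T$ and $0/0=0$. In particular, if $v=0$, then $x^k\to x^*$ for LADM and for every penalty schedule $\mu_k\ge\beta/\bar\nu$.*

**Proof** Put $d^k=-\nu_kq^k-\sqrt\sigma\,v$ and $\xi_i^k=-B_i^\top\sum_{j<i}B_j(e_j^k-e_j^{k-1})$. Then

$$z^k=Me^{k-1}-B^\top(q^{k-1}+d^{k-1})+\xi^k,\qquad q^k=q^{k-1}+Be^k+d^k.$$

Since $K$ is a product, $e^k$ still maximizes $J_k$.

We first bound the effect of $\xi^k$. Let $e\in K-x^*$ and $\Delta=e^k-e^{k-1}$. Repeated bisection of $\{1,\dots,L\}$ partitions the pairs $j<i$ into $\lceil\log_2L\rceil$ families of rectangles $J\times I$. Within a family, all the index intervals are disjoint. The restrictions $\Delta_J$ and $e_I$ are orthogonal, and $\Delta_J\pm e_I\in K-K$. Hence $|\langle B\Delta_J,Be_I\rangle|\le\frac\varepsilon2(\|\Delta_J\|^2+\|e_I\|^2)$. Summing over the rectangles gives

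$$|\langle\xi^k,e\rangle|\le\bar\varepsilon(\|\Delta\|^2+\|e\|^2). \tag{11}$$

Now repeat Lemma 1 with $b=3/4$. Let

$$E_k^2=\|e^{k-1}\|^2+\|e^k\|^2+\|e^{k+1}\|^2,\qquad R_k=\|q^k-d^k\|^2-\|q^k\|^2.$$

In the formulas (6) for the three values of $J$ that occur in (5), each $U_j$ is replaced by $U_j-R_j$. By (11), all other new terms are bounded by $C\bar\varepsilon E_k^2+C(\|d^{k-1}\|+\|d^k\|)E_k$.

We have $g(e^k)\ge(\frac1{16}-2\varepsilon)\|e^k\|^2$. By (4), the last two terms of (5) are at least $-C\varepsilon E_k^2$. For small $\bar\varepsilon$, Young's inequality now gives

$$W_k-W_{k+1}\ge\tfrac1{16}\|e^k\|^2-\tfrac1{96}E_k^2+\tfrac34R_{k+1}+\tfrac14R_k-C'(\|d^{k-1}\|^2+\|d^k\|^2). \tag{12}$$

Because $\nu_kq^k=-d^k-\sqrt\sigma v$,

$$R_k\ge-2\langle q^k,d^k\rangle\ge\|d^k\|^2/\bar\nu-\sigma\|v\|^2/\nu_k.$$

This also holds when $\nu_k=0$, since then $d^k=0$. Finally,

$$W_T\ge\tfrac14\big(2\|Be^T\|^2-\|e^T\|^2\big)\ge\tfrac1{16}\|e^T\|^2.$$

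Take $\bar\nu\le1/(8C')$ and sum (12) over $1\le k<T$. The terms $\|d^k\|^2$ with $k\ge1$ are absorbed, leaving

$$\tfrac1{32}\sum_{k=1}^T\|e^k\|^2\le W_1+\|e^0\|^2+C'\|d^0\|^2+\sigma\sum_{k=1}^T\|v\|^2/\nu_k.\qquad∎$$

## 4 Applications

### 4.1 Signal Recovery from Gaussian Measurements

Let $A$ have independent $N(0,1/m)$ entries, and let $\Psi=\iota_K$. The Gaussian width of a set $S$ is $\operatorname{width}(S)=\mathbb E\sup_{d\in S}\langle G,d\rangle$, where $G$ is a standard Gaussian vector. Let $w(K)$ be the width of the set of unit secant directions of $K$. We use two standard estimates (Vershynin 2018).

**(F1)** With probability at least $1-2e^{-\tau^2}$, every unit secant direction $d$ satisfies $|\|Ad\|-1|\le C(w(K)+\tau)/\sqrt m$. This is the matrix deviation inequality.

**(F2)** If $P$ is a uniformly random projection of rank $m$ and $S$ lies in the unit ball, then

$$\mathbb E\sup_{d\in S}\big|\|Pd\|^2-\tfrac mn\|d\|^2\big|\le C(\operatorname{width}(S)+1)/\sqrt n.$$

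To obtain (F2), write $P=U^\top P_0U$ with $U$ uniform on $SO(n)$. The increment $\langle P_0U(d-d'),P_0U(d+d')\rangle$ is $4\|d-d'\|$-Lipschitz in $U$. By concentration on $SO(n)$, its centered version has subgaussian norm at most $C\|d-d'\|/\sqrt n$. Talagrand's comparison inequality then gives the bound.

We say that a method *succeeds on $K$* if, for all $x^*\in K$ and $c=Ax^*$, every run has $x^k\to x^*$. It *fails on $K$* if, for some $x^*\in K$, an open set of starting points yields runs bounded away from $x^*$.

**Theorem 8** *In parts 1 and 2, let $m/n\to\delta\in(0,1)$, and let $K_n\subset\mathbb R^n$ be closed sets with $w(K_n)=o(\sqrt n)$. The conclusions of these two parts hold with probability tending to one.*

1. *If $\delta>2/3$, ADM succeeds on $K_n$. If $\delta<2/3$, it fails on a finite set $K\subset\mathbb R^4\subset\mathbb R^n$ that depends only on $\delta$.*
2. *If $\delta>1/3$, penalized ADM with $\mu=\frac{3+\sqrt{33}}4\beta$ succeeds on $K_n$. If $\delta\le0.32$, then for every fixed $\mu/\beta$ it fails on a finite set that depends only on $\delta$ and $\mu/\beta$.*
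3. *For any closed $K$, if $m\ge C(w(K)+\tau)^2$, then LADM with $\sigma=3/4$ succeeds on $K$ with probability at least $1-2e^{-\tau^2}$. For $L$ blocks, $m\ge C(w(K)+\tau)^2(1+\log L)^2$ suffices.*

**Proof** For ADM, $B^\top B$ is a uniformly random projection. By (F2), with probability tending to one, $B$ is a $(\delta,o(1))$-isometry on $K_n$ and on $\mathbb R^4$.

The positive claim in part 1 follows from Remark 3, since $\gamma\to(3\delta-2)(1-\delta)>0$. The positive claim in part 2 follows from Theorem 6. The negative claims follow from Theorem 5, Lemma 4 and the stability of strict cycles. Part 3 follows from (F1) and Theorem 7. ∎

**Remark 9** The ratio $m/n=1/2$ used by Wang et al. (2016) lies in the range where penalization removes the worst-case failures of ADM.

Part 3 depends on the long step. For $m\le n$ and $m\to\infty$ we have $\|A\|\ge2-o(1)$ with high probability, so the customary rule $\eta\ge\beta\|A\|^2$ forces $\sigma\le1/4+o(1)$. By Lemma 4 and stability, for any fixed $\sigma\le0.32$ and any fixed $\nu\ge0$, iteration (2) fails on some finite set with probability tending to one.

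### 4.2 Low-rank Matrix Recovery

The separation between ADM and LADM also occurs for a standard model, though here the operator is specially constructed. Let $K$ be the set of matrices of rank at most two.

**Proposition 10** *For every $\varepsilon>0$ there are a matrix size, an operator $A$ that is a $(1,\varepsilon)$-isometry on $K$, and a solution $X^*\in K$, such that a run of ADM stays at a constant positive distance from $X^*$. For small $\varepsilon$, LADM with $\sigma=3/4$ succeeds on $K$ for the same operator.*

**Proof** The last claim follows from Theorem 7. For the first, start with $4\times3$ matrices. Let $X^*$ have ones at positions $(1,1)$ and $(2,2)$, and zeros elsewhere. Identify $(u,v)\in\mathbb C^2$ with the block diagonal matrix whose blocks are

$$R(u)=\begin{pmatrix}\operatorname{Re}u&\operatorname{Im}u\\ \operatorname{Im}u&-\operatorname{Re}u\end{pmatrix},\qquad\sqrt2\begin{pmatrix}\operatorname{Re}v\\ \operatorname{Im}v\end{pmatrix}.$$

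This identification is a multiple of an isometry, and its range is orthogonal to $X^*$.

Fix $0<s\le1/4$, and put $\tau=2s$ and $\theta=s(1+\tau^2)$. Choose $|\zeta|=1$ with $|\zeta-1|^2=s/(1-s)$, and let $\kappa=\zeta^{-1}+(\zeta-1)^{-1}$. Then $\zeta^{-1}-s\kappa=1-s$ and $|\kappa|^2=1+1/s$. Let $\mathcal N$ act on $\mathbb C^2$ by the Hermitian matrix

$$\begin{pmatrix}2\tau^2\operatorname{Re}(1/\kappa)&-\tau/\bar\kappa\\-\tau/\kappa&0\end{pmatrix},$$

and by zero on the orthogonal complement. Then $\|\mathcal N\|\le4s^{3/2}$ and $\kappa\mathcal N(1,\tau)=(\tau^2,-\tau)$. Set $S=s(I+\mathcal N)$, so that $0\prec S\prec I$.

With $B=S^{1/2}$, define

$$e^k=\zeta^k(1,\tau),\qquad q^k=B\Big(\frac{\zeta}{\zeta-1}e^k-(1+\tau^2)X^*\Big).$$

Then $q^k=q^{k-1}+Be^k$, and

$$z^k=(\zeta^{-1}-\kappa S)e^k+\theta X^*=\zeta^k(1-\theta,\tau)+\theta X^*.$$

The upper block of $X^*+z^k$ is $(I+R(\zeta^k))+\theta(I-R(\zeta^k))$, with singular values $2$ and $2\theta$. The lower block has norm $\sqrt2\tau>2\theta$. So the unique best rank-two approximation of $X^*+z^k$ is $X^*+e^k$, and we have a run of (3).

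It remains to make the rows of the operator orthonormal. Place this space in the first of $r+1$ diagonal blocks of size $4\times3$. Let $\mathcal JY=r^{-1/2}\operatorname{diag}(0,Y,\dots,Y)$. Decompose each large matrix orthogonally as $X+\mathcal JY+Z$, and define

$$\tilde B(X+\mathcal JY+Z)=\big(S^{1/2}X+(I-S)^{1/2}Y,\ B_\perp Z\big).$$

Here $B_\perp$ has uniformly random orthonormal rows, whose number is a fraction $s+o(1)$ of the dimension of its domain. Then $\tilde B$ has orthonormal rows. With multipliers $(q^k,0)$, the point $z^k$ gains only a term in the other diagonal blocks, of spectral norm $O(r^{-1/2})$. The run therefore persists for large $r$.

A unit matrix of rank at most four has nuclear norm at most $2$, so its $Y$-component satisfies $\|Y\|\le2r^{-1/2}$. The $Z$-components of such matrices form a set of width $O(\sqrt r)$, in a space whose dimension is of order $r^2$. By (F2), we can choose $B_\perp$ so that $\|B_\perp Z\|^2=s\|Z\|^2+o(1)$ uniformly on this set. For large $r$, the operator $A=\tilde B/\sqrt s$ is thus a $(1,5s^{3/2})$-isometry on $K$. Taking $s$ small finishes the proof. ∎

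## 5 Conclusion

Identity (5) gives global convergence of unmodified ADM and LADM under (A1) and (A2). For arbitrary closed sets, the angle condition it yields is sharp. Under Gaussian measurements, penalization roughly halves the worst-case sampling threshold of ADM, while linearization with a long step makes the number of equations depend only on the width of the set.

Three questions remain open here. The best penalized threshold is located only in $[0.32,1/3]$. The starting points in our counterexamples need not have $p^0=0$. Finally, our positive results cover cardinality constraints, but not the bare $\ell_0$ objective used in the experiments of Wang et al. (2016).

## References

Aragón Artacho, F. J.; Borwein, J. M.; and Tam, M. K. 2016. Global behavior of the Douglas–Rachford method for a nonconvex feasibility problem. *J. Global Optimization* 65.

Barber, R. F., and Sidky, E. Y. 2021. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278.

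Bauschke, H. H.; Dao, M. N.; and Lindstrom, S. B. 2019. The Douglas–Rachford algorithm for a hyperplane and a doubleton. *J. Global Optimization* 74.

Benoist, J. 2015. The Douglas–Rachford algorithm for the case of the sphere and the line. *J. Global Optimization* 63.

Blumensath, T. 2011. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Information Theory* 57.

Goujaud, B.; Taylor, A.; and Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Hesse, R.; Luke, D. R.; and Neumann, P. 2014. Alternating projections and Douglas–Rachford for sparse affine feasibility. *IEEE Trans. Signal Processing* 62.

Latorre, F.; Eftekhari, A.; and Cevher, V. 2019. Fast and provable ADMM for learning with generative priors. In *NeurIPS*.

Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization* 26.

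Li, G., and Pong, T. K. 2016. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Mathematical Programming* 159.

Lin, H.; Yang, J.; Chen, S.; and Ma, S. 2026. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

Oymak, S.; Recht, B.; and Soltanolkotabi, M. 2018. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Information Theory* 64.

Song, C., and Xia, S.-T. 2016. Alternating direction algorithms for $\ell_0$ regularization in compressed sensing. arXiv:1604.04424.

Themelis, A., and Patrinos, P. 2020. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optimization* 30.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press. Sections 5.2, 8.6 and 9.1.

Wang, Y.; Liu, R.; Song, X.; and Su, Z. 2016. Linearized alternating direction method with penalization for nonconvex and nonsmooth optimization. In *AAAI*.

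Wang, Y.; Yin, W.; and Zeng, J. 2019. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Scientific Computing* 78.

Zames, G., and Falb, P. L. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.
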